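# One Design Fits All: Order-Optimal Group Testing for All Monotone Test Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized group testing, $d$ of $n$ items are defective, and a pool with $x$ defectives tests positive with probability $f(x)$, where $f$ is nondecreasing. The bounds of Cheng, Jaggi and Zhou on the number of tests agree for many $f$, but in general they were only shown to lie within a factor $d^{1+o(1)}$ of each other. Their design must also be tuned to $f$. We close this gap and determine the cost of not knowing $f$. Adapting the one-sample-fits-all estimator of Li and Yu, we stratify pools by size, use every outcome for every item, and decide only afterwards which probabilistic value to estimate. For $d\le n^{1-\Omega(1)}$, one formula in the sampling vector then gives the optimal number of non-adaptive tests, up to a constant factor, for every family of test functions. Optimizing it yields i) a single design that is within $O(\sqrt d)$ of optimal for all $f$, a factor that cannot be improved, and ii) an order-optimal design for each specific $f$. Finally, we show that adaptivity saves at most a constant factor when $f$ is known, whereas a second stage removes the factor $\sqrt d$ when it is not.

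## 1 Introduction

Group testing identifies a few defective items by testing pools (Dorfman, 1943; Aldridge et al., 2019). A classical test is positive when its pool contains a defective. Other tests need several defectives to respond (Damaschke, 2006), or respond with a gradually increasing probability (Chan et al., 2013). Cheng et al. (2023) unified these models by allowing an arbitrary nondecreasing test function $f$.

They gave a non-adaptive scheme and a lower bound for every $f$. They proved that the two agree up to a constant for noisy test functions and for several standard noiseless ones. For general noiseless or nearly noiseless $f$, their comparison leaves a factor of $d^{1+o(1)}$. Moreover, their pool sizes are chosen using $f$, whereas a response curve may be unknown when the pools are prepared.

We settle both questions with an idea from data valuation. Li and Yu (2024) showed that one size-stratified sample can be converted into an estimate of any probabilistic value of a cooperative game. A test function defines a game whose null players are the non-defective items. The value that best exposes the other players depends on $f$, so we sample first and select the value later. For $d\le n^{1-\Omega(1)}$, our results are as follows.

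- For every $f$, the optimal number of tests is $\Theta(d\log n/\sigma(f)^2)$, where $\sigma(f)$ is the explicit quantity in Eq. (4). The upper bound is non-adaptive, and the lower bound covers all adaptive schemes.
- If $f$ is only known to lie in a given family, a max-min formula determines the optimal number of non-adaptive tests up to a constant factor.
- One non-adaptive scheme, whose design and decoder both ignore $f$, is within $O(\sqrt d)$ of optimal for every $f$. This is tight: testing with an unknown threshold takes $\Theta(d^{3/2}\log n)$ non-adaptive tests.
- Two stages attain $O(d\log n/\sigma(f)^2)$ without knowledge of $f$.

## 2 Preliminaries

An unknown set $A\subseteq[n]$ has known size $d\ge1$. A *test function* is a nonconstant, nondecreasing map $f:\{0,\dots,d\}\to[0,1]$. Testing a pool $S\subseteq[n]$, possibly empty, returns $Y\sim\mathrm{Bernoulli}(f(|S\cap A|))$, with fresh randomness for each test. A *scheme* consists of a randomized design, which chooses the pools, and a decoder. It is *non-adaptive* if the pools do not depend on the outcomes.

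**Definition 1.** A scheme is *$\epsilon$-reliable for $f$* if, for every $A$ of size $d$, it outputs $A$ with probability at least $1-\epsilon$.

We assume throughout that $n\ge16d$ and $0<\epsilon\le1/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Statements of the form $\Theta(\cdot)$ about numbers of tests refer to the *sparse regime* $d\le n^{1-\gamma}$, $\epsilon\ge1/n$. Their constants depend only on $\gamma>0$, so $f$ may vary arbitrarily with $n$ and $d$.

A *$p$-random pool* contains each item independently with probability $p$. It tests positive with probability $\mu(p)=\mathbb E f(\mathrm{Bin}(d,p))$. Put
$$g(p)=\arcsin\sqrt p,\qquad m=\lfloor\sqrt d\rfloor,\qquad h=\frac{\pi}{2m}\in\Big[\frac{\pi}{2\sqrt d},\frac{\pi}{\sqrt d}\Big].$$
The *strata* are $B_k=[(k-1)h,kh]$ for $k\in[m]$. With $p_k=\sin^2(kh)$ and $\mu_k=\mu(p_k)$, define
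$$\delta_k=g(\mu_k)-g(\mu_{k-1})\ge0,\qquad \delta_*=\max_k\delta_k. \tag{1}$$

## 3 Motivations

**Items as Players.** Consider the game $U(S)=f(|S\cap A|)$. The weighted Banzhaf value $\phi_i(p)$ is the expected marginal contribution of $i$ to a $p$-random subset of the other items. Here
$$\phi_i(p)=\mathbf 1_{i\in A}\,\mu'(p)/d. \tag{2}$$
Mixtures over $p$ are the semi-values (Dubey et al., 1981), a subclass of the probabilistic values. All of them vanish outside $A$, but their size on $A$ varies greatly. For a classical test, the informative values have $p$ near $1/d$. For a majority test, they have $p$ near $1/2$.

**Sampling Before Choosing the Value.** Li and Yu (2024) keep one intermediate estimate for each player and coalition size, and update all players with every sample. Their method builds on the maximum sample reuse of Wang and Jia (2023); see also Kolpaczki et al. (2024). They express its error through a formula in the distribution of sizes and then optimize that distribution. Sampling size $s$ with probability proportional to $1/\sqrt{s(n-s)}$ serves all values at once, with a square-root loss in their bound for weighted Banzhaf values.

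We follow this plan. Two additions are needed: a rule that selects the value from the outcomes, and lower bounds against arbitrary designs and decoders.

**Other Earlier Work.** Mutual-information formulas for non-adaptive testing with fixed $d$ and $f$ go back to Malyutov (1978); see also Atia and Saligrama (2012). Item-by-item decoding is due to Malyutov and Mateev (1980), and is used by Scarlett and Cevher (2018) and Cheng et al. (2023). For known $f$, our main contribution is therefore the matching converse, with a constant independent of $d$ and $f$.

Arcsine biases and normalized correlation scores were introduced for fingerprinting by Tardos (2008); see also Huang and Moulin (2012). Meerwald and Furon (2011) and Laarhoven (2015) connected fingerprinting with group testing. That literature is the precedent for the worst-case rate $d^2\log n$ below. Our comparison is with the optimum for each individual $f$.

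## 4 Main Results

The framework is parameterized by a *sampling vector* $\mathbf q$, which is a probability vector on the $m$ strata.

> **Algorithm 1: The One-Design-Fits-All Framework**
>
> **Input:** a sampling vector $\mathbf q$, a positive integer $N$, and $\epsilon$.
>
> Set $N_k=\lceil Nq_k\rceil$ and $R=\lceil8\ln(n/\epsilon)\rceil$. Ignore strata with $N_k=0$. Repeat steps 1–3 independently $R$ times.
>
> 1. **Calibration.** For each $k$, test $N_k$ pools that are $p_{k-1}$-random and $N_k$ that are $p_k$-random. Let $u_k$ and $v_k$ be the respective fractions of positive outcomes.
> 2. **Sampling.** For each $k$, repeat $N_k$ times: draw $\theta$ uniformly from $B_k$, set $p=\sin^2\theta$, and test a $p$-random pool $S$ to obtain $Y$. For every item $i$, let $\hat\phi_{i,k}$ be the average over these tests of
> $$(Y-u_k)\chi_i,\qquad\text{where }\chi_i=\frac{\mathbf 1_{i\in S}-p}{\sqrt{p(1-p)}}.$$
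> 3. **Aggregation.** Put $\hat\delta_k=g(v_k)-g(u_k)$. Keep the set $K$ of strata with $\hat\delta_k\ge6\sqrt{\ln(40m)/N_k}$, and give them weights $w_k=\hat\delta_k/\sqrt{v_k(1-u_k)}$. Item $i$ receives a vote if
> $$Z_i:=\sum_{k\in K}N_kw_k\hat\phi_{i,k}>60\Big(\sum_{k\in K}N_k\hat\delta_k^2\Big)^{1/2}.$$
>
> **Output:** the items with more than $R/2$ votes.

The algorithm is non-adaptive and never uses $f$. It makes $T\le3R(N+m)$ tests and decodes in $O(nT)$ real arithmetic operations. The term $\hat\phi_{i,k}$ is unbiased for $\frac1{2h}\int_{p_{k-1}}^{p_k}\phi_i(p)\,dp$. Hence $Z_i$ estimates a multiple of a semi-value that is selected after all tests have been run.

The number of tests is governed by
$$J(f,\mathbf q)=\sum_{k=1}^m q_k\delta_k^2. \tag{3}$$

**Theorem 1.** *Algorithm 1 is $\epsilon$-reliable for every $f$ with $N\,J(f,\mathbf q)\ge3\cdot10^7d$. In particular, $O\big(d\ln(n/\epsilon)/J(f,\mathbf q)\big)$ tests suffice.*

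The same formula limits every other non-adaptive design.

**Theorem 2.** *For every non-adaptive design with $T$ tests there is a sampling vector $\mathbf q$, depending only on the design, with the following property. If some decoder, which may depend on $f$, makes the design $\epsilon$-reliable for $f$, then*
$$T\,J(f,\mathbf q)\ge c\,d\ln(n/d).$$

Combining the two theorems gives a characterization for arbitrary families.

**Corollary 1.** *Let $\mathcal F$ be a family of test functions with $V(\mathcal F):=\sup_{\mathbf q}\inf_{f\in\mathcal F}J(f,\mathbf q)>0$. The least number of tests of a non-adaptive scheme that is $\epsilon$-reliable for all $f\in\mathcal F$ is $\Theta(d\log n/V(\mathcal F))$. This holds whether or not the decoder is told $f$.*

### 4.1 A One-For-All Design

Let $\mathbf q^{\mathrm A}$ be uniform on the strata. The resulting mixture of inclusion probabilities has density $1/(\pi\sqrt{p(1-p)})$, the continuous form of Li and Yu's distribution of sizes.

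**Proposition 1.** *With $\mathbf q^{\mathrm A}$, a sufficient number of tests for $f$ is*
$$C\ln\frac n\epsilon\cdot\min\left\{\frac{d^{3/2}}{\delta_*^2},\ \frac{d^2}{\big(g(f(d))-g(f(0))\big)^2}\right\}.$$

Since $J(f,\mathbf q)\le\delta_*^2$ for every $\mathbf q$, Theorem 2 shows that this is within $O(\sqrt d)$ of the best non-adaptive design for $f$. No other design has a smaller worst-case ratio, apart from a constant.

**Proposition 2.** *Let $f_t(x)=\mathbf 1_{x\ge t}$. A non-adaptive design that is $\epsilon$-reliable for all of $f_1,\dots,f_d$ uses at least $\frac1{24}d^{3/2}\ln(n/d)$ tests, even if the decoder is told $t$.*

Each $f_t$ has $\delta_*\ge c$ (Section 5). A known threshold thus costs $\Theta(d\log n)$ non-adaptive tests, and an unknown one costs $\Theta(d^{3/2}\log n)$.

### 4.2 A Faster Design for a Specific Test Function

For known $f$, Eq. (3) is maximized by a vector $\mathbf q^{\mathrm S}$ concentrated on a stratum with $\delta_k=\delta_*$. The resulting rate can be read directly from $f$ through
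$$\sigma(f)=\max_{0\le x<y\le d}\ \frac{g(f(y))-g(f(x))}{1+\sqrt d\,\big(g(y/d)-g(x/d)\big)}. \tag{4}$$
Roughly, $\sigma(f)$ is the largest Hellinger change in the outcome per standard deviation of the number of defectives in a random pool.

**Proposition 3.** *We have $\sigma(f)/30\le\delta_*\le C\sigma(f)$. Consequently, with $\mathbf q^{\mathrm S}$, $O(d\ln(n/\epsilon)/\sigma(f)^2)$ tests suffice.*

### 4.3 A Connection between Adaptivity and Knowledge of the Test Function

An adaptive scheme may find a pool whose number of defectives is far less concentrated, given the past, than under the prior. A single test can then carry much more information than the proof of Theorem 2 allows. We show that, by monotonicity, such a test also reveals much about the defectives individually, and their total individual entropy is limited. The conclusion resembles the bound of Thomas (1987) on feedback in Gaussian multiple-access channels.

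**Theorem 3.** *Every scheme, adaptive or not, that uses at most $T$ tests and is $\epsilon$-reliable for $f$ satisfies $T\ge c\,d\ln(n/d)/\sigma(f)^2$.*

Together with Proposition 3, this shows that **the optimal number of tests is $\Theta(d\log n/\sigma(f)^2)$ for every test function**. When $f$ is unknown, one extra stage recovers this rate.

**Proposition 4.** *There is a two-stage scheme, depending only on $n,d,\epsilon$ and a budget $T$, that is $\epsilon$-reliable for every $f$ with $T\ge Cd\ln(n/\epsilon)/\sigma(f)^2$.*

## 5 Examples

| Test function | Order of $\sigma(f)^2$ | Optimal number of tests |
|---|---|---|
| Threshold $\mathbf 1_{x\ge t}$ | $1$ | $\Theta(d\log n)$ |
| Ramp $\min\{1,(x-a)_+/G\}$, with integers $d/4\le a<a+G\le3d/4$ | $\min\{1,\sqrt d/G\}$ | $\Theta((d+G\sqrt d)\log n)$ |
| Linear $\lambda x/d$, with $0<\lambda\le1$ | $\lambda/d$ | $\Theta(d^2\log n/\lambda)$ |

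For a threshold, take $(x,y)=(t-1,t)$ in Eq. (4). The denominator is at most $1+\pi/2$ by Eq. (5) below.

For a ramp, a pair with $y-x=j$ has numerator at most $\frac\pi2\sqrt{\min\{1,j/G\}}$ and denominator at least $1+j/\sqrt d$. The resulting bound is attained up to a constant at $x=a$, $j=\min\{G,m\}$.

In the linear case, $\theta\mapsto g(\lambda\sin^2\theta)$ is $\sqrt\lambda$-Lipschitz and increases by at least $\sqrt\lambda$ in total. Hence $\sqrt\lambda/m\le\delta_*\le h\sqrt\lambda$. Here the second bound in Proposition 1 shows that the one-for-all design is already order-optimal.

## 6 Conclusion

Selecting a probabilistic value after sampling gives a group testing scheme that needs no knowledge of the test function. In the sparse regime, its rate is order-optimal among non-adaptive schemes for every family of test functions, and among all schemes for a single one. Not knowing $f$ costs a worst-case factor of $\Theta(\sqrt d)$ in one stage and a constant in two. We have assumed that $d$ is known and have not optimized constants. Outside the sparse regime, our bounds differ by the factor $\ln(n/\epsilon)/\ln(n/d)$.

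## A Proof of Theorem 1

Let $0\le u\le v\le1$ and $\delta=g(v)-g(u)$. Then $\sin\delta=\sqrt{v(1-u)}-\sqrt{u(1-v)}$ and $v-u=\sin\delta\,\big(\sqrt{v(1-u)}+\sqrt{u(1-v)}\big)$. Since $\sin\delta\ge2\delta/\pi$,
$$v-u\ge\frac{2\delta}\pi\sqrt{v(1-u)}\qquad\text{and}\qquad\delta\le\frac\pi2\sqrt{v-u}. \tag{5}$$
We write $\mathrm{kl}(v\|p)$ for the relative entropy of Bernoulli distributions. All information is measured in nats.

**Lemma 1.** *Let $X$ be binomial or hypergeometric, with $M$ draws and mean $Mp$. For $r\ge0$, each of the events $g(X/M)\ge g(p)+r$ and $g(X/M)\le g(p)-r$ has probability at most $e^{-Mr^2}$.*

*Proof.* Hoeffding (1963, Theorems 1 and 4) gives $P(X/M\ge v)\le e^{-M\,\mathrm{kl}(v\|p)}$ for $v\ge p$, and likewise for the lower tail. By Jensen's inequality,
$$\mathrm{kl}(v\|p)\ge-2\ln\big(\sqrt{vp}+\sqrt{(1-v)(1-p)}\big)=-2\ln\cos(g(v)-g(p))\ge(g(v)-g(p))^2.\qquad\square$$

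**Lemma 2.** *For one test of step 2 in stratum $k$ and any constant $u\in[0,1]$,*
$$\mathbb E[(Y-u)\chi_i]=\mathbf 1_{i\in A}\frac{\mu_k-\mu_{k-1}}{2dh},$$
$$\mathbb E[(Y-u)^2\chi_i^2]\le\mu_k(1-u)+u(1-\mu_{k-1})+5(\mu_k-\mu_{k-1}).$$

*Proof.* Write $\varphi(\theta)=\phi_i(\sin^2\theta)\ge0$. Given $\theta$ and $\mathbf 1_{i\in S}$, the mean of $Y$ is $\mu(p)+(\mathbf 1_{i\in S}-p)\varphi(\theta)$. Hence $\mathbb E[(Y-u)\chi_i\mid\theta]=\frac12\varphi(\theta)\sin2\theta$. By Eq. (2),
$$\int_{B_k}\varphi(\theta)\sin2\theta\,d\theta=\mathbf 1_{i\in A}\frac{\mu_k-\mu_{k-1}}d, \tag{6}$$
which proves the first claim. Using $(Y-u)^2=u^2+(1-2u)Y$, we also get
$$\mathbb E[(Y-u)^2\chi_i^2\mid\theta]=\mu(p)(1-u)^2+(1-\mu(p))u^2+(1-2u)(1-2p)\varphi(\theta).$$
It remains to show that $h^{-1}\int_{B_k}\varphi\le5(\mu_k-\mu_{k-1})$.

As $f$ is monotone, $\varphi(\theta)/\cos^{2(d-1)}\theta$ is a polynomial in $\tan^2\theta$ with nonnegative coefficients. For $\theta\le\theta'\le1/\sqrt d$ we have $\cos^{2(d-1)}\theta'\ge(1-1/d)^{d-1}\ge1/e$, so $\varphi(\theta)\le e\,\varphi(\theta')$. With $\tau=1/(2\sqrt d)$, this gives $\int_0^\tau\varphi\le e\int_\tau^{2\tau}\varphi$. The symmetric bound holds near $\pi/2$. Since $3\tau\le h$, Eq. (6) yields
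$$\int_{B_k}\varphi\le(1+2e)\int_{B_k\cap[\tau,\pi/2-\tau]}\varphi\le\frac{1+2e}{\sin2\tau}\cdot\frac{\mu_k-\mu_{k-1}}d.$$
The claim follows from $\sin2\tau\ge0.84/\sqrt d$ and $h\ge\pi/(2\sqrt d)$. $\square$

*Proof of Theorem 1.* Fix one repetition and put $r_k=\sqrt{\ln(40m)/N_k}$. By Lemma 1, with probability at least $0.9$, all sampled strata satisfy
$$|g(u_k)-g(\mu_{k-1})|\le r_k,\qquad|g(v_k)-g(\mu_k)|\le r_k.$$
Condition on calibration outcomes with this property.

A discarded stratum has $\delta_k\le8r_k$. Therefore
$$Q:=\sum_{k\in K}N_k\delta_k^2\ge NJ(f,\mathbf q)-64m\ln(40m)\ge3\cdot10^7d-256d\ge4800^2d.$$

A kept stratum has $\delta_k\ge4r_k$, so $\hat\delta_k/\delta_k\in[\frac12,\frac32]$. Both $g(\mu_k)$ and $\pi/2-g(\mu_{k-1})$ are at least $\delta_k$, so they are estimated with relative error at most $1/4$. The sine is increasing and concave on $[0,\pi/2]$, and hence
$$\sqrt{v_k/\mu_k}\in[\tfrac34,\tfrac54],\qquad\sqrt{(1-u_k)/(1-\mu_{k-1})}\in[\tfrac34,\tfrac54].$$
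With $s_k^2=\mu_k(1-\mu_{k-1})$, it follows that $\delta_k/4\le w_ks_k\le3\delta_k$.

Apply Lemma 2 with $u=u_k$. As $u_k\le v_k$ and $\mu_k-\mu_{k-1}\le s_k^2$, the second moment is at most $(\frac{25}8+5)s_k^2\le9s_k^2$. The tests are independent, so $\mathrm{Var}(Z_i)\le81Q$ for every $i$. The mean of $Z_i$ is zero for $i\notin A$. For $i\in A$, Eq. (5) and $dh\le\pi\sqrt d$ give
$$\mathbb EZ_i\ge\sum_{k\in K}\frac{N_kw_ks_k\delta_k}{\pi dh}\ge\frac Q{4\pi^2\sqrt d}\ge120\sqrt Q.$$

The voting threshold lies in $[30\sqrt Q,90\sqrt Q]$. By Chebyshev's inequality, the decision on item $i$ is wrong with conditional probability at most $0.09$, and thus with total probability below $1/4$. By Hoeffding's inequality, at least half of the $R$ decisions are wrong with probability at most $e^{-R/8}\le\epsilon/n$. A union bound over the items proves reliability. Finally, $J\le\pi^2/4$ forces $N\ge m$, so $T\le6RN$. $\square$

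## B Proof of Theorem 2

The $\delta_k$ describe a smoothed version of $f$. We first show that they control $f$ itself. Let $\psi(\theta)=g(\mu(\sin^2\theta))$, which is nondecreasing. Let $\mathbf e(u)=(\sqrt u,\sqrt{1-u})$. Comparing a chord of the quarter circle with its arc gives
$$0.9\,|g(u)-g(v)|\le\|\mathbf e(u)-\mathbf e(v)\|_2\le|g(u)-g(v)|. \tag{7}$$

**Lemma 3.** *For integers $0\le x<y\le d$, let $\alpha=\max\{0,g(x/d)-2/\sqrt d\}$ and $\beta=\min\{\pi/2,g(y/d)+2/\sqrt d\}$. Then*
$$g(f(y))-g(f(x))\le5(\psi(\beta)-\psi(\alpha)).$$

*Proof.* We may assume $f(y)>f(x)$. Let $X\sim\mathrm{Bin}(d,\sin^2\alpha)$ and $X'\sim\mathrm{Bin}(d,\sin^2\beta)$. Put $a_z=P(X\ge z)$ and $b_z=P(X'\ge z)$, so that $a_z\le b_z$.

By Lemma 1, $a_{x+1}\le1/4$ and $b_y\ge3/4$. (The first is trivial if $\alpha=0$, and the second if $\beta=\pi/2$.) Thus $b_z-a_z\ge1/2$ for $x<z\le y$.

For $i\le j$, the binomial formula gives $P(X=j)P(X'=i)\le P(X=i)P(X'=j)$. Summing over $y\le i<z\le j$ gives $a_zb_y\le a_yb_z$. Thus $a_z\le b_z/3$ for $z>y$.

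Let $u=\mathbb Ef(X)$, $v=\mathbb Ef(X')$, and $t=f(y)+\sum_{z>y}(f(z)-f(z-1))b_z$. Expanding $f$ in its increments shows that $v\le t$ and $v-u\ge(t-f(x))/2$. Hence
$$\sqrt v-\sqrt u\ge\frac{t-f(x)}{4\sqrt t}\ge\frac{\sqrt t-\sqrt{f(x)}}4\ge\frac{\sqrt{f(y)}-\sqrt{f(x)}}4.$$
The same argument for $z\mapsto1-f(d-z)$ and the pair $(d-y,d-x)$ gives
$$\sqrt{1-u}-\sqrt{1-v}\ge\tfrac14\big(\sqrt{1-f(x)}-\sqrt{1-f(y)}\big).$$
So $\|\mathbf e(v)-\mathbf e(u)\|_2\ge\frac14\|\mathbf e(f(y))-\mathbf e(f(x))\|_2$, and Eq. (7) finishes the proof. $\square$

**Lemma 4.** *Let $X$ have any distribution on $\{0,\dots,d\}$, let $Y\sim\mathrm{Bernoulli}(f(X))$, and let $\omega\in[0,\pi/2]$. Then $I(X;Y)\le120\kappa^2$, where $\kappa=\|g(f(X))-\omega\|_{L^4}$.*

*Proof.* The case $\kappa=0$ is trivial, and $\kappa\le\pi/2$ always holds. Let $\beta$ be the point of $[\kappa/2,\pi/2-\kappa/2]$ nearest to $\omega$. Put $b=\sin^2\beta$ and $\Delta=|g(f(X))-\beta|$. Then
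$$\|\Delta\|_{L^4}\le\tfrac32\kappa,\qquad|f(X)-b|\le\Delta(\sin2\beta+\Delta),\qquad2\sqrt{b(1-b)}=\sin2\beta\ge2\kappa/\pi.$$
Bounding relative entropy by the $\chi^2$-divergence,
$$I(X;Y)\le\mathbb E\,\mathrm{kl}(f(X)\|b)\le\frac{\mathbb E(f(X)-b)^2}{b(1-b)}\le8\,\mathbb E\Delta^2+\frac{2\pi^2}{\kappa^2}\mathbb E\Delta^4\le120\kappa^2.\qquad\square$$

*Proof of Theorem 2.* Suppose $A$ is uniform on a collection of $W\ge16$ sets. For an $\epsilon$-reliable scheme, Fano's inequality gives
$$I(A;\text{outcomes}\mid\text{random seed})\ge(1-\epsilon)\ln W-\ln2\ge\tfrac14\ln W. \tag{8}$$
Here we take all $d$-subsets, so $\ln W\ge d\ln(n/d)$.

Fix a pool $S$, let $\theta=g(|S|/n)$, and choose $k$ with $\theta\in B_k$. The count $X=|S\cap A|$ is hypergeometric with $d$ draws. By Lemma 1, $\zeta=|g(X/d)-\theta|$ satisfies $P(\sqrt d\,\zeta\ge t)\le2e^{-t^2}$ for $t\ge0$.

Let $\bar x\in\{0,\dots,d\}$ minimize $|g(\bar x/d)-\theta|$. Both $g(X/d)$ and $g(\bar x/d)$ lie within $\zeta$ of $\theta$. The stratum $B_j$ is at distance at least $(|j-k|-1)/\sqrt d$ from $\theta$. Lemma 3 therefore gives
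$$|g(f(X))-g(f(\bar x))|\le5\sum_j\delta_j\,\mathbf 1\{\sqrt d\,\zeta\ge|j-k|-3\}.$$
The $j$-th indicator has $L^4$ norm at most $C2^{-|j-k|}$. By Lemma 4 and the inequalities of Minkowski and Cauchy–Schwarz,
$$I(A;Y)=I(X;Y)\le C\Big(\sum_j2^{-|j-k|}\delta_j\Big)^2\le C\,J(f,\mathbf q(S)),$$
where $\mathbf q(S)$ is the probability vector proportional to $(2^{-|j-k|})_{j\in[m]}$.

Given the seed, the pools $S_1,\dots,S_T$ are fixed, and the outcomes are conditionally independent given $A$. Their joint information about $A$ is thus at most the sum over tests. As $J$ is linear in $\mathbf q$, the left side of Eq. (8) is at most $CT\,J(f,\mathbf q)$ for $\mathbf q=\frac1T\sum_t\mathbb E\,\mathbf q(S_t)$. This vector does not depend on $f$. $\square$

## C Proofs of Propositions

*Proof of Proposition 1.* We have $J(f,\mathbf q^{\mathrm A})=\frac1m\sum_k\delta_k^2$. This is at least $\delta_*^2/m$ and at least $(\sum_k\delta_k)^2/m^2$. Now use $m\le\sqrt d$, the identity $\sum_k\delta_k=g(f(d))-g(f(0))$, and Theorem 1. $\square$

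*Proof of Proposition 2.* Let $A$ be uniform, fix a pool $S$, and put $X=|S\cap A|$. Hoeffding's inequality for sampling without replacement gives
$$\min\{P(X\ge t),P(X<t)\}\le e^{-2(t-\mathbb EX)^2/d}.$$
A $\mathrm{Bernoulli}(u)$ variable has entropy at most $2\sqrt{u(1-u)}$. Hence
$$\sum_{t=1}^dH(f_t(X))\le2\sum_{t\in\mathbb Z}e^{-(t-\mathbb EX)^2/d}\le2(1+\sqrt{\pi d})\le6\sqrt d.$$
Summing Eq. (8) over the $d$ thresholds yields $6\sqrt d\,T\ge\frac14d^2\ln(n/d)$. $\square$

*Proof of Proposition 3.* Write $\sigma=\sigma(f)$. The interval $[\alpha,\beta]$ of Lemma 3 is covered by at most
$$(\beta-\alpha)/h+2\le\sqrt d\,\big(g(y/d)-g(x/d)\big)+6$$
strata. Thus $\sigma\le30\delta_*$.

Conversely, let $x_k$ minimize $|g(x/d)-kh|$ over $x\in\{0,\dots,d\}$. By Eq. (5), this distance is at most $\pi/(2\sqrt d)$. So Eq. (4) gives $|g(f(x_k))-g(f(x_{k-1}))|\le C\sigma$.

Let $X\sim\mathrm{Bin}(d,p_k)$ and $\zeta=|g(X/d)-kh|$. Apply the reverse triangle inequality in $L^2$ to each coordinate of $\mathbf e$, and then Eqs. (7) and (4) and Lemma 1:
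$$\|\mathbf e(\mu_k)-\mathbf e(f(x_k))\|_2^2\le\mathbb E\|\mathbf e(f(X))-\mathbf e(f(x_k))\|_2^2\le\sigma^2\,\mathbb E(1+2\sqrt d\,\zeta)^2\le C\sigma^2.$$
By Eq. (7) and the triangle inequality, $\delta_k\le C\sigma$. The number of tests follows from Theorem 1, since $J(f,\mathbf q^{\mathrm S})=\delta_*^2$. $\square$

*Proof of Proposition 4.* In the first stage, estimate each of $\mu_0,\dots,\mu_m$ from $M=\lfloor T/(2m+2)\rfloor$ tests. For large enough $C$, Proposition 3 gives $M\ge64\ln(4(m+1)/\epsilon)/\delta_*^2$. By Lemma 1, with probability at least $1-\epsilon/2$, every $g(\mu_k)$ is estimated within $\delta_*/8$. The stratum with the largest estimated increment then has $\delta_k\ge\delta_*/2$.

In the second stage, run Algorithm 1 on that stratum, with error $\epsilon/2$ and the largest $N$ that the remaining budget permits. Theorem 1 applies with $J\ge\delta_*^2/4$. $\square$

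## D Proof of Theorem 3

Write $\sigma=\sigma(f)$. We need one elementary inequality and one bound on the information in a single test.

**Lemma 5.** *Let $X$ take values in $\{0,\dots,d\}$, let $z$ be a positive multiple of $X-\mathbb EX$, and let $r$ be a nondecreasing function of $X$. Then $\mathbb E[|r-\mathbb Er|\,|z|]\le3\,\mathbb E[rz]$.*

*Proof.* Up to an additive constant, $r$ is a nonnegative combination of indicators of events $E=\{X\ge t\}$. By the triangle inequality, it suffices to treat one such indicator. If $t>\mathbb EX$, then $z>0$ on $E$, and
$$\mathbb E[|\mathbf 1_E-P(E)|\,|z|]\le\mathbb E[\mathbf 1_Ez]+2P(E)\,\mathbb Ez_+\le3\,\mathbb E[\mathbf 1_Ez].$$
The last step holds because nondecreasing functions of $X$ have nonnegative covariance. If $t\le\mathbb EX$, apply the same argument to $E^c$ and $-z$. $\square$

**Lemma 6.** *Let $\xi_1,\dots,\xi_d$ be bits with any joint distribution. Let $X=\sum_i\xi_i$ and $Y\sim\mathrm{Bernoulli}(f(X))$, and put $M=\sum_iI(\xi_i;Y)$. Then*
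$$I(X;Y)\le C\sigma^2+M/8.$$

*Proof.* Complementing all the bits and $Y$ replaces $f$ by $x\mapsto1-f(d-x)$ and preserves $\sigma$. So we may assume $b:=P(Y=1)\le1/2$. Let $p=\mathbb EX/d$. We may also assume $b>0$ and $0<p<1$, since otherwise $I(X;Y)=0$. Put
$$r=f(X)/b,\qquad D=b\,\mathbb E[r\ln r],\qquad p'=\mathbb E[rX]/d\ge p.$$

*Step 1: $I(X;Y)\le5D$.* Abbreviate $f(X)$ by $f$. Then
$$I(X;Y)=D+\mathbb E\Big[(1-f)\ln\frac{1-f}{1-b}\Big]\le D+\frac{\mathrm{Var}(f)}{1-b}.$$
As $t\ln t$ is $1$-strongly convex on $[0,1]$, we have $\mathrm{Var}(f)\le2D$. The claim follows.

*Step 2: a lower bound on $M$.* In each $I(\xi_i;Y)$, keep only the term for $Y=1$. Joint convexity of relative entropy gives
$$M\ge bd\,\mathrm{kl}(p'\|p)=bd\int_p^{p'}\frac{p'-t}{t(1-t)}\,dt\ge\frac{bd\,(p'-p)^2}{2p'(1-p)}. \tag{9}$$

*Step 3: an upper bound on $D$.* From $\ln r\le2(\sqrt r-1)$ we get $r\ln r-r+1\le2(r-1)(\sqrt r-1)$. Since $\mathbb Er=1$, every constant $a$ satisfies
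$$D\le2\sqrt b\;\mathbb E\big[|r-1|\,|\sqrt f-a|\big]. \tag{10}$$
Pinsker's inequality gives $\sqrt b\,\mathbb E|r-1|\le\sqrt{2D}$. We now distinguish two cases.

Suppose $p'\le2p$. Let $z=(X-dp)/\sqrt{dp(1-p)}$. By Eq. (5), $\sqrt d\,|g(X/d)-g(p)|\le\frac\pi2|z|$. Take $a=\sqrt{f(\bar x)}$, where $\bar x\in\{0,\dots,d\}$ minimizes $|g(\bar x/d)-g(p)|$. Eq. (4) then gives $|\sqrt f-a|\le\sigma(1+\pi|z|)$. By Lemma 5 and Eq. (9),
$$\sqrt b\,\mathbb E[|r-1|\,|z|]\le\frac{3\sqrt{bd}\,(p'-p)}{\sqrt{p(1-p)}}\le6\sqrt M.$$

Suppose instead $p'>2p$. Take $a=\sqrt{f(0)}$. Eqs. (4) and (5) give $|\sqrt f-a|\le\sigma(1+\pi\sqrt X)$, and Eq. (9) gives $M\ge bdp'/8$. By Jensen's inequality,
$$\sqrt b\,\mathbb E[|r-1|\sqrt X]\le\sqrt b\,\mathbb E[(r+1)\sqrt X]\le2\sqrt{bdp'}\le6\sqrt M.$$

In both cases Eq. (10) yields $D\le2\sigma(\sqrt{2D}+6\pi\sqrt M)$. Since $2\sigma\sqrt{2D}\le D/2+4\sigma^2$, we obtain $D\le8\sigma^2+24\pi\sigma\sqrt M$. Step 1 and the inequality of arithmetic and geometric means complete the proof. $\square$

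*Proof of Theorem 3.* We may assume that exactly $T$ tests are made. Choose $d$ disjoint blocks of $L=\lfloor n/d\rfloor\ge16$ items each. Draw $A_i$ uniformly from block $i$, independently, and let $A=\{A_1,\dots,A_d\}$. Let $\mathcal H_t$ consist of the random seed and the first $t$ outcomes. The pool $S_t$ is determined by $\mathcal H_{t-1}$.

Apply Lemma 6 conditionally on $\mathcal H_{t-1}$, with $\xi_i=\mathbf 1_{A_i\in S_t}$. Given $\mathcal H_{t-1}$, the bit $\xi_i$ is a function of $A_i$, so
$$I(A;Y_t\mid\mathcal H_{t-1})\le C\sigma^2+\frac18\sum_{i=1}^dI(A_i;Y_t\mid\mathcal H_{t-1}).$$
Sum over $t$, and use the chain rule on both sides together with Eq. (8):
$$\frac14d\ln L\le I(A;\mathcal H_T)\le C\sigma^2T+\frac18\sum_{i=1}^dI(A_i;\mathcal H_T)\le C\sigma^2T+\frac18d\ln L.$$
Since $\ln L\ge\frac12\ln(n/d)$, we conclude that $T\ge c\,d\ln(n/d)/\sigma^2$. $\square$
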